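# The Dimension Limit of Recursive Feature Elimination in Gaussian Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta, Goldberg and Kosorok obtained the range $d=O(\log n)$ for consistency of risk-based recursive feature elimination with a Gaussian kernel, and left the optimal dependence on $d$ open. We show that this barrier belongs to the algorithm. We construct a noiseless problem with $O(\log n)$ features, one relevant feature and a constant risk gap, in which the relevant feature is discarded first for every kernel width and every regularization parameter. A general form of the construction, together with a new consistency theorem, locates the admissible dimension for four classes of regression functions.

## 1. Introduction

Many prediction problems come with far more recorded features than the response needs. Kernel machines are sensitive to the surplus, since a radial kernel lets every coordinate affect the distances between observations. A common remedy is the recursive feature elimination (RFE) of Guyon et al. [2002], which repeatedly fits the machine and discards the feature that seems least useful.

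Dasgupta, Goldberg and Kosorok [2019], hereafter DGK, ranked the features by regularized empirical risk and proved that the resulting algorithm, risk-RFE, is consistent. For the Gaussian kernel they allow $d=O(\log n)$ features with $n$ observations, and a risk gap that shrinks like a power of $n$. The restriction comes from entropy bounds that are exponential in $d$. They suggest that these bounds may be loose and leave the optimal dependence on $d$ open (Sections 7 and S2 of the arXiv version).

Later work does not settle the question. Ghorbani et al. [2021] and Donhauser, Wu and Yang [2021] show that rotation invariant kernels learn only low degree polynomials in high dimensions. Those results concern prediction, and selection can be easier: with independent features, a kernel machine can locate relevant coordinates before it predicts well [Zhu et al., 2025]. He, Wang and Lv [2021] allow large $d$ for a gradient-based selector, but assume that the regression function lies in the reproducing kernel Hilbert space (RKHS) on all $d$ coordinates.

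The closest counterexample is that of Liu and Ruan [2024], who show that maximizing a kernel dependence measure can omit a relevant feature. Their distribution is chosen after the kernel, and the failure occurs at the population level, where risk-RFE is correct. We know of no earlier lower bound for the dimension range of risk-RFE. Our contributions are as follows.

(1) We prove a **lower bound that holds for all tuning parameters at once**, for both the hinge and least squares losses. It therefore covers cross-validation, retuning between iterations and every stopping rule.

(2) We prove a **consistency theorem under arbitrary dependence among the features**, for least squares. Both bounds are governed by the number of monomials of a given degree.

(3) We **locate the admissible dimension in four case studies** with a polynomially small gap. It is bounded under finite smoothness, of exact order $\log n$ for analytic functions, polylogarithmic for a Gaussian RKHS ball, and polynomial for polynomials.

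Section 2 states the main results and Section 3 gives the case studies. Section 4 constructs the example, Section 5 proves the theorems, and Section 6 discusses their scope. The supporting lemmas are proved in the Appendix.

## 2. The risk-RFE algorithm and its dimension limit

### 2.1. Mathematical formulation

We observe $n$ independent copies of $(X,Y)\in[-1,1]^d\times[-1,1]$. The loss is $(y-f(x))^2$ or, for binary $Y$, $(1-yf(x))_+$. Write $\widehat{\mathcal R}(f)$ for the empirical risk. For $A\subseteq[d]=\{1,\dots,d\}$, let $H_A$ be the RKHS of the kernel $\exp(-t|x_A-x'_A|^2)$, and set
$$R(A)=\min_{f\in H_A}\ \lambda\|f\|_{H_A}^2+\widehat{\mathcal R}(f).$$
In the notation of DGK, $t=\gamma^2$ and $H_A=H^{[d]\setminus A}$.

Let $\mathcal R^*(A)$ be the Bayes risk based on $X_A$. We say that $S$ is the *relevant set, with gap at least* $\epsilon_0>0$, if $\mathcal R^*(S)=\mathcal R^*([d])$ and
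$$\mathcal R^*([d]\setminus\{j\})\ge\mathcal R^*([d])+\epsilon_0\qquad\text{for all }j\in S.$$
Gaussian kernels are universal, so this implies assumptions (A1) and (A2) of DGK. Finally, let
$$N(d,q)=\binom{d+q}{q}$$
be the number of monomials of degree at most $q$ in $d$ variables.

### 2.2. The feature elimination algorithm

**Algorithm 1** (risk-RFE). Begin with $A=[d]$. Find $j\in A$ minimizing $R(A\setminus\{j\})-R(A)$. If the minimum exceeds a threshold $\delta_n$, return $A$. Otherwise remove $j$ and repeat.

### 2.3. Heuristics on why the algorithm can fail

In our example $Y$ is an oscillating function of $X_1$. On most of the population, $Y$ is also a multiple of the sum of the other features. Deleting any summand damages this linear proxy and forces the machine to represent the oscillation, at a large cost in norm.

Deleting $X_1$ only makes the remaining observations unpredictable. When $N(d,q)$ is large, the machine can memorize them at a smaller cost. The difficulty is to preserve this ordering for very flat kernels, very narrow kernels and heavy regularization, where all the scores may be tiny.

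### 2.4. Main results

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ with the following property. Suppose that $n\ge n_0$ and that the positive integers $d,q$ satisfy*
$$\max(d,q)\le n^{1/100},\qquad N(d,q)\ge n^{C}.$$
*Then there is a distribution on $[-1,1]^d\times\{-1,1\}$, with at least $d/2$ nonconstant irrelevant features, such that for both losses:*

1. *$Y=\cos(2\pi qX_1)$, and the relevant set is $\{1\}$, with gap at least $c\min(d,q,\log n)/d$.*
2. *With probability at least $1-1/n$,*
$$R([d]\setminus\{1\})<R([d]\setminus\{j\})$$
*simultaneously for all $t>0$, all $\lambda>0$ and all nonconstant features $j\ne1$.*

**Remark 1.** Constant features do not affect $R$. Hence the first nonconstant feature that risk-RFE removes, if it removes any, is $X_1$. Its output is wrong even if an oracle retunes it at every iteration. Appending constant features extends the failure to every larger dimension. In particular, $d=q=\lceil2C\log n\rceil$ gives failure with a **constant gap in dimension $O(\log n)$**.

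**Theorem 2.** *Use the least squares loss. Suppose that the relevant set $S$ has size $d_0\ge1$ and gap at least $\epsilon_0$. Suppose that the regression function $f^*:[-1,1]^d\to[-1,1]$ is uniformly within $\sqrt{\epsilon_0}/4$ of a polynomial in $x_S$ of degree at most $q$. Then there are $t,\lambda>0$, depending only on $(d,q,\epsilon_0)$, for which risk-RFE with $\delta_n=\epsilon_0/2$ returns $S$ with probability at least*
$$1-C_0\,\frac{d_0N(d,q)}{n\epsilon_0},$$
*where $C_0$ is an absolute constant.*

Both proofs are given in Section 5.

## 3. Case studies

Fix $\kappa\in(0,1)$ and use the least squares loss. Consider all distributions with one relevant feature, gap at least $n^{-\kappa}$, and regression function in a given class on $[-1,1]$.

We call risk-RFE *consistent* if some deterministic tuning succeeds with probability tending to one, uniformly over these distributions. We say that it *fails* if, along some sequence of them, with probability tending to one no tuning succeeds.

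**Corollary 3.** *There are an absolute constant $C'$ and constants $c_\kappa,C_\kappa>0$ for which the following holds.*

| Class | Consistent if | Fails if |
|---|---|---|
| Derivatives of orders $0,\dots,\alpha$ bounded by 1, with $\alpha\ge1$ | $d<2\alpha(1-\kappa)/\kappa$ | $d\ge C'\alpha/\kappa$ |
| Analytic and bounded by 1 on $\lvert\operatorname{Im}z\rvert<1$ | $d\le c_\kappa\log n$ | $d\ge C_\kappa\log n$ |
| Unit ball of the RKHS of $e^{-(x-x')^2}$ | $d\le(\log n)^a$, $a<1/\kappa$ | $d\ge(\log n)^{C'/\kappa}$ |
| Polynomials bounded by 1, of degree at most a fixed $D\ge C'/\kappa$ | $d=o(n^{(1-\kappa)/D})$ | $d\ge n^{C'/D}$ |

For consistency it suffices to check $N(d,q)=o(n^{1-\kappa})$ in Theorem 2. For failure we multiply the response in Theorem 1 by an amplitude $\eta$. This multiplies the gap and every $R(A)$ by $\eta^2$, so the ranking is unchanged. By Remark 1, one value of $d$ suffices for each $n$. All inequalities in this section are for large $n$.

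### 3.1. Case Study 1: Finite smoothness

By Jackson's theorem the approximation error at degree $q$ is $O(q^{-\alpha})$ [DeVore and Lorentz, 1993]. Take $q\asymp n^{\kappa/(2\alpha)}$ and use $N(d,q)\le(q+1)^d$.

For failure take $q=\lfloor n^{\kappa/(100\alpha)}\rfloor$, $d=\lceil200C\alpha/\kappa\rceil$ and $\eta=(2\pi q)^{-\alpha}$. Then $N(d,q)\ge(q/d)^d\ge n^C$, and the gap is at least a constant times $n^{-\kappa/50}$.

### 3.2. Case Study 2: Analytic functions

By Bernstein's theorem the error is at most $2^{1-q}$ [DeVore and Lorentz, 1993]. Take $q=\lceil\kappa\log n\rceil$. For small $c_\kappa$ we have $N(d,q)\le(e(d+q)/d)^d\le n^{(1-\kappa)/2}$.

For failure take $q=\lfloor(\kappa/20)\log n\rfloor$, $d=\lceil e^{21C/\kappa}q\rceil$ and $\eta=e^{-2\pi q}$. Then $N(d,q)\ge(d/q)^q\ge n^C$, and the gap is at least a constant times $n^{-2\kappa/3}$.

### 3.3. Case Study 3: A Gaussian RKHS ball

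Here the approximation condition of DGK holds in its most favorable form, $\beta=1$. By (9) below, the error is at most $\exp(-(\frac12+o(1))q\log q)$. Thus some $q=(\kappa+o(1))\log n/\log\log n$ suffices. For $1\le a<1/\kappa$ this gives $N(d,q)\le n^{\kappa(a-1)+o(1)}=o(n^{1-\kappa})$.

In the example of Section 4, $X_1$ takes the $4q$ values $u_i=i/(2q)-1$, $0\le i<4q$. The absolute coefficients of each Lagrange polynomial on this grid sum to at most $(2e)^{4q}$. Let $T$ interpolate the values $(-1)^ie^{u_i^2}$. By (4) below, $e^{-x^2}T(x)$ has norm at most $(C_1q)^{2q}$ for an absolute $C_1$. Take
$$\eta=(C_1q)^{-2q},\qquad q=\Big\lfloor\frac{\kappa\log n}{5\log\log n}\Big\rfloor,\qquad d=\lceil(\log n)^{7C/\kappa}\rceil.$$
Then $N(d,q)\ge(d/q)^q\ge n^C$, and the gap is at least $n^{-4\kappa/5-o(1)}$.

### 3.4. Case Study 4: Polynomials

Consistency follows from $N(d,D)\le(d+1)^D$. For failure take $q=\lfloor D/4\rfloor$ and $d=\lceil n^{2C/q}\rceil$. On the grid, the response agrees with a polynomial of degree less than $4q$, so a constant amplitude suffices. For large $C'$ we have $d\le n^{\kappa/100}$, and the gap is at least a constant times $1/d$. This completes the proof of Corollary 3. ∎

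## 4. The construction

Assume the hypotheses of Theorem 1 and put $\Lambda=n^{1/100}$. Since $N(d,q)\le\min\{(d+1)^q,(q+1)^d\}$,
$$\min(d,q)\ge C,\qquad d^q\ge n^{C/2}.\tag{1}$$
We choose $C$ and $n_0$ last. We may therefore take $d,q,n$ larger than any absolute constant, and $d^q$ larger than any fixed power of $n$.

Let $b$ be the largest integer with $b\equiv1\pmod4$ and $b\le10^{-4}\min(d,q,\log n)$. Thus $2^b\le\Lambda$. Set
$$h=\Big\lfloor\frac{d-1}b\Big\rfloor,\qquad p=hb,\qquad\epsilon=\frac1{300h},\qquad m=\lfloor10^{-4}q\rfloor,\qquad t_*=\frac{q\log d}{20d}.$$
The features are $X_1=U$, a vector $Z\in[-1,1]^p$ divided into $h$ blocks of length $b$, and $d-1-p$ zeros, which we ignore from now on.

### 4.1. The relevant feature

Let $V$ be the sum of a Binomial$(q,\frac12)$ variable and an independent uniform variable on $\{0,\dots,3q-1\}$. Put
$$U=\frac V{2q}-1,\qquad Y=(-1)^V=\cos(2\pi qU).$$
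Then $Y$ is a fair sign. Also $\mathbb P(V=i)\le1/(3q)$, with equality for $q\le i\le3q-1$.

### 4.2. The irrelevant features

Let $\Omega=\{\xi\in\{-1,1\}^b:\sum_a\xi_a=\pm1\}$. Let $\zeta=(1,\dots,1,-1,\dots,-1,0)\in\mathbb R^b$ have equally many entries of each sign. Fix $\sigma^1,\dots,\sigma^h\in\{-1,1\}^h$ with pairwise Hamming distances at least $h/3$. Random vectors have this property with probability at least $1-h^2e^{-h/18}>0$.

Independently of $V$, an observation is of type 1 with probability $1-\epsilon$, and of type 2 otherwise.

- **Type 1.** Choose an active block $I$ uniformly. Given $V$, choose $\xi$ uniformly from the elements of $\Omega$ with sum $Y$. Block $I$ of $Z$ is $\xi/8$, and each other block $I'$ is $\sigma^I_{I'}\zeta/8$.
- **Type 2.** Each block has the form $(z,-z,0)$, where $z$ consists of $(b-1)/4$ pairs $(\cos\varphi,\sin\varphi)$. All $r=h(b-1)/4$ angles are uniform, mutually independent and independent of $V$.

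On type 2, $|Z|^2=\rho^2:=2r\in[d/5,d/2]$. On type 1, $|Z|^2=\rho_1^2:=(2\rho^2+1)/64\le\rho^2/16$. So $Z$ reveals the type. On type 1 we have $Y=8\sum_jZ_j$, and on type 2, $Y$ is independent of $Z$.

For both losses, the Bayes risk is therefore $0$ with $U$ and $\epsilon$ without it. Since $\epsilon\ge b/(300d)$, this proves part 1 of Theorem 1.

## 5. Theoretical results

### 5.1. Additional results

Let $k_0,\|\cdot\|_0,R_0$ be the kernel, norm and criterion after deleting $U$. For $1\le j\le p$, let $k_j,\|\cdot\|_j,R_j$ be those after deleting $Z_j$. For a signed measure $\nu$, put $\|\nu\|_j^2=\iint k_j\,d\nu\,d\nu$, so that $|\int f\,d\nu|\le\|f\|_j\|\nu\|_j$.

Write the observations as $x_i=(u_i,z_i)$ and $y_i$. Let $n_\tau=n\hat p_\tau$ count those of type $\tau$. Let $P_{\tau,y}$ be the law of $X$ given type $\tau$ and label $y$, with empirical version $\hat P_{\tau,y}$. Define
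$$\nu_\tau=\tfrac12(P_{\tau,1}-P_{\tau,-1}),\qquad E_j=\|\nu_1\|_j^2,\qquad v=\tfrac12(1-e^{-t/16}),\qquad M=\Big(\frac t{8q}\Big)^q.$$
Note that $\min(1/4,t/64)\le v\le1/2$.

Primes denote independent copies. For $G$ normal with mean $0$ and variance $2t$,
$$\mathbb E\big[YY'e^{-t(U-U')^2}\big]=\mathbb E_G\big|\mathbb E[Ye^{\mathrm iGU}\mid G]\big|^2\le\mathbb E\sin^{2q}\!\Big(\frac G{4q}\Big)\le\frac{(2tq)^q}{(4q)^{2q}}=M.\tag{2}$$
This uses only that $V$ is Binomial$(q,\frac12)$ plus an independent integer variable. It gives $\|\nu_2\|_j^2\le M$ for $j\ge1$. Also $\|\nu_2\|_0=0$.

**Lemma 4.** *For every $t>0$:*

(a) *The function $w=E_0^{-1}\int k_0(\cdot,x)\,d\nu_1(x)$ equals $Y$ on type 1 and $0$ on type 2, and $\|w\|_0^2=1/E_0$.*

(b) *We have $v/\Lambda^2\le E_0\le1$. If $t\le t_*$, then $M\le E_0/n^2$. If $t\ge t_*$, then $v\ge1/d$ and $E_0\ge\Lambda^{-3}$.*

(c) *For $1\le j\le p$, $E_j\le(1-\frac1{2d})E_0$.*

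**Lemma 5.** *With probability at least $1-1/n$, the following hold for all $t>0$ and $0\le j\le p$.*

(a) *The frequency of each pair $(\tau,y)$ is within a factor $1\pm\Lambda^{-25}$ of its probability. Each type 1 atom with $q\le V\le3q-1$ has frequency at least half its probability.*

(b) *Let $\nu=\sum a_{\tau,y}P_{\tau,y}$ and $\hat\nu=\sum\hat a_{\tau,y}\hat P_{\tau,y}$, where $\|a\|_{\ell_1}=\|\hat a\|_{\ell_1}=1$, $\|\hat a-a\|_{\ell_1}\le\Lambda^{-25}$ and $\sum a_{\tau,y}=0$. Then*
$$\Big|\,\|\hat\nu\|_j^2-\Big(\sum\hat a_{\tau,y}\Big)^2-\|\nu\|_j^2\Big|\le\Lambda^{-20}E_0.$$

(c) *Any two type 2 observations satisfy $|\langle z_i,z_{i'}\rangle/\rho^2|^m\le n^{-2}$.*

(d) *If $t\ge t_*$, then $k_j\le n^{-10}$ between any two type 2 observations. Also $k_j\le n^{-10}d^{-b}$ between support points of different types, and between type 1 support points with different active blocks.*

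**Lemma 6.** *On the event of Lemma 5, for each $t$ there is a function $g$ of $z$ that vanishes on the type 1 support, equals $y_i$ at each type 2 observation, and satisfies*
$$\|g\|_0^2\le\begin{cases}1/(nM),&t\le t_*,\\(1+n^{-8})n_2,&t>t_*.\end{cases}$$

For binary labels both losses have the form $\ell(yf)$, with $\ell(a)=(1-a)^2$ or $(1-a)_+$. Put
$$F(s)=\min_a\{\ell(a)+sa^2\},\qquad\chi(s)=\min(s,1/s).$$
For least squares, $F(s)=s/(1+s)$. For the hinge loss, $F(s)=s$ if $s\le1/2$, and $F(s)=1-1/(4s)$ otherwise. In both cases $1-1/s\le F(s)\le\min(1,s)$ and $\chi(s)/4\le sF'(s)\le\chi(s)$. Integration gives, for $0<\eta\le1$,
$$F(s(1+\eta))-F(s)\ge\frac{\eta\chi(s)}{16},\qquad F(s(1+\eta))-F\Big(\frac s{1+\eta}\Big)\le4\eta\chi(s).\tag{3}$$

Finally, expanding $e^{2t\langle z,z'\rangle}$ gives the usual feature map of the Gaussian kernel [Steinwart and Christmann, 2008, Section 4.4]. In multi-index notation it yields
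$$\Big\|e^{-t|z|^2}\sum_\iota c_\iota z^\iota\Big\|^2\le\sum_\iota\frac{c_\iota^2\,\iota!}{(2t)^{|\iota|}}.\tag{4}$$

### 5.2. Proof of Theorem 1

Work on the event of Lemma 5, and fix $t,\lambda$ and $j\ge1$. We must show that $R_j>R_0$.

The function $w$ is a combination of kernel sections at type 1 points, where $g$ vanishes. So $w$ and $g$ are orthogonal. Optimizing over $a_1w+a_2g$ gives
$$R_0\le\hat p_1F\Big(\frac\lambda{\hat p_1E_0}\Big)+\hat p_2F\Big(\frac{\lambda\|g\|_0^2}{\hat p_2}\Big).\tag{5}$$
Below, $f$ denotes the function attaining $R_j$.

**Case 1: $t>t_*$.** Let $\hat\nu_\tau=n_\tau^{-1}\sum_{i\text{ of type }\tau}y_i\delta_{x_i}$ and $a_\tau=\int f\,d\hat\nu_\tau$. Lemmas 4 and 5 give
$$\|\hat\nu_1\|_j^2\le E_j+\Lambda^{-20}E_0+\Lambda^{-50}\le E':=\Big(1-\frac1{3d}\Big)E_0,$$
$$\|\hat\nu_2\|_j^2\le n_2^{-1}+n^{-10},\qquad|\langle\hat\nu_1,\hat\nu_2\rangle_j|\le n^{-10}.$$
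The Gram matrix of $\hat\nu_1/\sqrt{E'}$ and $\sqrt{n_2}\,\hat\nu_2$ thus has norm at most $1+n^{-8}$. Consequently
$$a_1^2/E'+n_2a_2^2\le(1+n^{-8})\|f\|_j^2.$$
Put $s=\lambda/(\hat p_1E_0)$. Jensen's inequality within each type yields
$$R_j\ge\hat p_1F\Big(s\Big(1+\frac1{4d}\Big)\Big)+\hat p_2F\Big(\frac{\lambda n}{1+n^{-8}}\Big).$$
Since $1\le\lambda n/s\le n$, we have $\chi(\lambda n)\le n\chi(s)$. By (3), (5) and Lemma 6,
$$R_j-R_0\ge\chi(s)\Big(\frac1{128d}-4n^{-7}\Big)>0.$$

**Case 2: $t\le t_*$ and $\lambda\le\epsilon E_0$.** By (5), Lemma 4(b) and Lemma 6,
$$R_0\le\frac\lambda{E_0}+\min\Big(2\epsilon,\frac\lambda{nM}\Big)\le\min\Big(\frac1{100h},\frac{2\lambda}{nM}\Big).\tag{6}$$

Define a probability $Q$ on type 1 atoms as follows. The active block is the one containing $j$. The variable $V-q$ is Binomial$(q,\frac12)$ plus an independent uniform variable on $\{0,\dots,q-1\}$. The sign of $\xi$ at position $j$ is $Y=(-1)^V$. Its other $b-1$ signs are uniform subject to having sum zero, independently of $V$.

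Let $B=\binom{b-1}{(b-1)/2}$, so that $|\Omega|\le4B$. Each atom of $Q$ has $q\le V\le3q-1$ and $Q$-mass at most $1/(qB)$. Its true probability is
$$\frac{2(1-\epsilon)}{3qh|\Omega|}\ge\frac1{12qhB}.$$
By Lemma 5(a), the empirical distribution dominates $Q/(24h)$.

Under $Q$, the retained coordinates of $Z$ are independent of $V$. So (2) gives $|\mathbb E_QYf|\le\sqrt M\|f\|_j$. Either $\|f\|_j^2>1/(4M)$, or Jensen's inequality gives $\mathbb E_Q\ell(Yf)\ge1/4$. Hence
$$R_j\ge\min\Big(\frac1{96h},\frac\lambda{4M}\Big),$$
which exceeds the bound in (6).

**Case 3: $t\le t_*$, $\lambda>\epsilon E_0$ and $s:=\lambda/((1-\epsilon)E_0)\le\Lambda^8$.** We now balance the labels exactly, because their random imbalance would dominate for a very flat kernel. Put $\tilde\nu_\tau=\frac12(\hat P_{\tau,1}-\hat P_{\tau,-1})$ and $a_\tau=\int f\,d\tilde\nu_\tau$. Lemmas 4(b) and 5(b) give
$$\|\tilde\nu_1\|_j^2\le E_j+\Lambda^{-20}E_0,\qquad\|\tilde\nu_2\|_j^2\le2\Lambda^{-20}E_0.$$
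By Lemma 5(a) and Jensen's inequality,
$$R_j\ge(1-\Lambda^{-25})\big[(1-\epsilon)\ell(a_1)+\epsilon\ell(a_2)+\lambda\|f\|_j^2\big].$$
Since $\|f\|_j^2\le1/\lambda\le1/(\epsilon E_0)$, we have $\epsilon\ell(a_2)\ge\epsilon-2\epsilon|a_2|\ge\epsilon-\Lambda^{-10}/2$. Therefore
$$R_j\ge(1-\epsilon)F\Big(\frac{sE_0}{E_j+\Lambda^{-20}E_0}\Big)+\epsilon-\Lambda^{-10}.\tag{7}$$
The derivation of (7) does not use $s\le\Lambda^8$, and it also applies to $j=0$.

Multiples of $w$ give $R_0\le(1-\epsilon)F(s)+\epsilon+\Lambda^{-25}$. As $\epsilon\le s\le\Lambda^8$, we have $\chi(s)\ge\Lambda^{-8}$. Lemma 4(c) and (3) now show that
$$R_j-R_0\ge\frac{\chi(s)}{128d}-2\Lambda^{-10}\ge\frac{\Lambda^{-9}}{128}-2\Lambda^{-10}>0.$$

**Case 4: $t\le t_*$ and $s>\Lambda^8$, with $s$ as in Case 3.** From (7) with $j=0$ we get $R_0\ge1-3\Lambda^{-8}$. Convex duality gives, for every $j\ge0$,
$$R_j=\max_\beta\Big\{\frac1n\sum_i\psi(\beta_i)-\frac1{4\lambda n^2}\sum_{i,i'}\beta_i\beta_{i'}y_iy_{i'}k_j(x_i,x_{i'})\Big\}.$$
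Here $\psi(a)=a$ on $[0,1]$ for the hinge loss, and $\psi(a)=a-a^2/4$ on $\mathbb R$ for least squares. With $\beta_*=1$ or $2$ respectively, $1-\psi(a)\ge(a-\beta_*)^2/4$.

Let $\beta$ be optimal for $R_0$. Then $n^{-1}\sum_i\psi(\beta_i)\ge R_0$, and so $n^{-1}\sum_i|\beta_i-\beta_*|\le4\Lambda^{-4}$. Moreover,
$$|k_0-k_j|\le\min(1,4t)\le256v\le256\Lambda^2E_0.$$
Use this same $\beta$ in the dual problem for $R_j$. With $\hat\nu=n^{-1}\sum_iy_i\delta_{x_i}$, we obtain
$$4\lambda(R_j-R_0)\ge\beta_*^2\big(\|\hat\nu\|_0^2-\|\hat\nu\|_j^2\big)-5120\Lambda^{-2}E_0.\tag{8}$$

Apply Lemma 5(b) to both norms, with $\nu=(1-\epsilon)\nu_1+\epsilon\nu_2$. The squared total mass of $\hat\nu$ cancels. Since $\|\nu_2\|_0=0$ and $\|\nu_2\|_j^2\le E_0/n^2$,
$$\|\hat\nu\|_0^2-\|\hat\nu\|_j^2\ge(1-\epsilon)^2(E_0-E_j)-\frac{3E_0}n-2\Lambda^{-20}E_0\ge\frac{E_0}{4d}.$$
As $d\le\Lambda$, the right side of (8) is positive. The four cases cover all $(t,\lambda)$. ∎

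### 5.3. Proof of Theorem 2

We use the known fact that a very flat Gaussian kernel performs polynomial regression [Driscoll and Fornberg, 2002; Barthelmé et al., 2023]. We first verify the uniform version that we need.

Take $\lambda=t^{q+1/2}$ and let $t\downarrow0$ with $d,q$ fixed. Let $T$ be the approximating polynomial. It is bounded by $2$ on the cube, so its coefficients are bounded in terms of $d$ and $q$. For $A\supseteq S$, (4) shows that $e^{-t|x_A|^2}T(x)$ has squared norm $O(t^{-q})$. Hence $R(A)\le\widehat{\mathcal R}(T)+o(1)$.

Conversely, by the reproducing property, the $i$th derivative of $f\in H_A$ in a unit direction is at most $\|f\|(\mathbb EG^{2i})^{1/2}\le\|f\|(2ti)^{i/2}$ in absolute value. Its Taylor polynomial $T_qf$ at the origin therefore satisfies
$$\sup_{[-1,1]^d}|f-T_qf|\le\|f\|\,\frac{(2td(q+1))^{(q+1)/2}}{(q+1)!}.\tag{9}$$
The minimizer defining $R(A)$ has $\|f\|^2\le1/\lambda$ and empirical risk at most $1$, so its remainder is $O(t^{1/4})$. Thus $R(A)\ge L(A)-o(1)$, where $L(A)$ is the least empirical risk of a polynomial in $x_A$ of degree at most $q$. Both error terms are uniform in $A$, $T$ and the sample. Fix $t$ so that they are at most $\epsilon_0/100$.

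For a fixed $A$, put $f_A=\mathbb E[Y\mid X_A]$ and condition on the observed values of $X_A$. The residuals $y_i-f_A(x_i)$ are independent and centered, with variances at most $1$. Project them onto the span of $f_A$ and the polynomials, all evaluated on the sample. The projection has expected squared length at most $N(d,q)+1$. By Markov's inequality,
$$L(A)\ge\widehat{\mathcal R}(f_A)-\epsilon_0/10$$
except with probability $O(N(d,q)/(n\epsilon_0))$. Apply this to $A=[d]$ and to $A=[d]\setminus\{j\}$ for each $j\in S$.

For a fixed $f$ bounded by $2$, the difference $\widehat{\mathcal R}(f)-\widehat{\mathcal R}(f^*)$ has mean $\mathbb E(f-f^*)^2$ and variance at most $25\mathbb E(f-f^*)^2/n$. Chebyshev's inequality gives, except with probability $O(d_0/(n\epsilon_0))$,
$$\widehat{\mathcal R}(T)\le\widehat{\mathcal R}(f^*)+0.1\epsilon_0,\qquad\widehat{\mathcal R}(f_{[d]\setminus\{j\}})\ge\widehat{\mathcal R}(f^*)+0.9\epsilon_0\quad(j\in S).$$
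Since $L(A)$ is nonincreasing in $A$, these events control all subsets at once:
$$|R(A)-\widehat{\mathcal R}(f^*)|\le0.11\epsilon_0\ \text{ if }A\supseteq S,\qquad R(A)\ge\widehat{\mathcal R}(f^*)+0.79\epsilon_0\ \text{ otherwise}.$$
From any $A\supseteq S$, deleting an irrelevant feature costs at most $0.22\epsilon_0$, and deleting a relevant one costs at least $0.68\epsilon_0$. The algorithm therefore stops exactly at $S$. ∎

## 6. Discussion

For analytic regression functions and a polynomially small gap, no improvement in entropy estimates can take Gaussian risk-RFE beyond order $\log n$ features. For a Gaussian RKHS ball the range extends to a power of $\log n$ and no further. Under finite smoothness, even a large fixed dimension is too much.

The example is easy for other methods. On the event of Lemma 5, $X_1$ is the only single feature that determines $Y$ on the sample. This supports the proposal of DGK to screen features before eliminating them, provided that the screening can detect oscillating effects.

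The results have several limits. The constant $C$ is large, so the thresholds in Corollary 3 agree in order, or on a logarithmic scale, but not in their constants. The example depends on $n$ and uses dependent features, as the framework of DGK permits. Theorem 2 covers only least squares, and it uses a much flatter kernel and smaller $\lambda$ than DGK prescribe. We do not know whether a rough kernel, such as the Laplace kernel, has the same limit.

## Appendix: Proofs

We begin with a geometric fact. Even after one coordinate of $Z$ is deleted,
$$|z-z'|^2\ge d/160\tag{10}$$
for support points of different types, or of type 1 with different active blocks. In the first case the squared distance is at least $(3\rho/4)^2-4$. In the second, at least $h/3-3\ge h/4$ intact blocks each contribute $(b-1)/16$, for a total of at least $\rho^2/32$. For $t\ge t_*$, (1) gives
$$e^{-td/160}\le d^{-q/3200}\le n^{-10}d^{-b}.\tag{11}$$

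### A.1. Proof of Lemma 4

(a) Let $\xi$ be uniform on $\Omega$ and $Y=\sum_a\xi_a$. For $z\in\mathbb R^b$, put $\omega(z)=\mathbb E[Ye^{-t|z-\xi/8|^2}]$. This function is odd and permutation invariant. It therefore vanishes whenever $-z$ is a permutation of $z$, which covers all inactive blocks and all type 2 blocks. The same symmetries give $\omega(\xi/8)=\theta Y$, where
$$\theta=\mathbb E\big[YY'e^{-t|\xi-\xi'|^2/64}\big].$$
The Gaussian kernel factors over blocks. Hence $\int k_0(\cdot,x)\,d\nu_1(x)$ equals $\theta Y/h$ on type 1 and $0$ on type 2. This proves (a), with $E_0=\theta/h$.

(b) The kernel within a block is $\prod_a(1-v+v\xi_a\xi'_a)$, so
$$\theta=\sum_{J\subseteq[b]}v^{|J|}(1-v)^{b-|J|}\Big(\mathbb E\,Y\prod_{a\in J}\xi_a\Big)^2.\tag{12}$$
Since $\mathbb EY\xi_a=1/b$, the singletons give $\theta\ge v2^{1-b}/b$. Thus $E_0\ge v/\Lambda^2$, and $E_0\le1$ because $k_0\le1$.

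For $t\le q$ we have $t/(8q)\le v$. For $t\le t_*$ we also have $t/q\le d^{-1/2}$, whence $M\le vd^{-(q-1)/2}\le E_0/n^2$. For $t\ge t_*$, we have $v\ge\min(1/4,t_*/64)\ge1/d$, and so $E_0\ge\Lambda^{-3}$.

(c) Let $\theta_-$ be the analogue of $\theta$ with one coordinate deleted from the kernel. Let $\theta_+$ be that same expectation without the factor $YY'$. In (12) the empty set contributes zero, the summands depend only on $|J|$, and a fraction $1-|J|/b$ of the sets of each size avoid a given coordinate. Therefore
$$\theta_-\le\frac{1-1/b}{1-v}\,\theta.\tag{13}$$

Put $\mu_0=\mathbb Ee^{-t(U-U')^2}$ and $\mu_1=\mathbb E[YY'e^{-t(U-U')^2}]$. The reflection $V\mapsto4q-1-V$ preserves the law of $V$ and reverses $Y$. It follows that
$$\mathbb E[e^{-t(U-U')^2}\mid Y,Y']=\mu_0+\mu_1YY'.$$
Let $k$ be the kernel on $Z$ with coordinate $j$ deleted. On type 1, $U$ and $Z$ are independent given $Y$. Taking expectations on type 1,
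$$E_j=\mu_0\,\mathbb E[YY'k(Z,Z')]+\mu_1\,\mathbb Ek(Z,Z').\tag{14}$$

Consider the first term. A pair with different active blocks contributes zero, because one of these blocks is intact and supplies a factor $\omega(\pm\zeta/8)=0$. By (13),
$$\mathbb E[YY'k(Z,Z')]=\frac{(h-1)\theta+\theta_-}{h^2}\le\frac{1-1/d}{1-v}E_0.$$
Also $\mathbb P(|U-U'|<1/4)\le(q+1)/(3q)\le2/5$, so
$$\mu_0\le1-6v/5\le(1-v)(1-v/5).$$
The first term of (14) is thus at most $(1-1/d-v/10)E_0$. This dilution of a kernel dependence measure by an extra feature is also the mechanism in Liu and Ruan [2024].

By (10), the second term of (14) is at most $\mu_1\theta_+/h+\mu_1e^{-td/160}$. The last summand is at most $E_0/n^2$. This follows from (2) and (b) when $t\le t_*$, and from (11) and (b) otherwise. We also have $\mu_1\theta_+\le v\theta/10$:

- If $t\le q$, then $\mu_1\theta_+\le M\le v^28^{2-q}\le v\theta/10$.
- If $t>q$, distinct sign patterns have kernel value at most $e^{-q/16}\le1/(2|\Omega|)$. Hence $\theta\ge1/(2|\Omega|)$ and $\theta_+\le5/(2|\Omega|)\le5\theta$. In addition $v\ge1/4$ and $\mu_1\le\mu_0\le(3q)^{-1}\sum_{i\in\mathbb Z}e^{-i^2/(4q)}\le1/200$.

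Altogether $E_j\le(1-1/d+n^{-2})E_0$, which proves (c). ∎

### A.2. Proof of Lemma 5

(a) For a class of sets of VC dimension at most $D$, the largest deviation of empirical from true probabilities exceeds $\eta$ with probability at most $8(n+1)^De^{-n\eta^2/32}$. Balls in $\mathbb R^d$ have VC dimension at most $d+2$ [Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13].

Apply this with $\eta=\Lambda^{-27}$ to balls in the coordinates of each $k_j$, intersected with each group $(\tau,y)$. Every group has probability at least $1/(600\Lambda)$. Except with probability $o(1/n)$, we obtain the first claim of (a), and
$$|\hat P_{\tau,y}(B)-P_{\tau,y}(B)|\le\Lambda^{-25}\quad\text{for all these balls }B.\tag{15}$$
The second claim concerns at most $2\Lambda^3$ atoms, each of probability at least $1/(3\Lambda^3)$. By Chernoff's bound it also fails with probability $o(1/n)$.

(b) On the cube, $0\le1-k_j\le\Delta:=\min(1,4td)$, and $\Delta\le256dv\le256\Lambda^3E_0$. The sublevel sets of $1-k_j(\cdot,x')$ are balls. Integrating (15) over the levels and adding the error in the coefficients gives
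$$\Big|\int(1-k_j(\cdot,x'))\,d(\hat\nu-\nu)\Big|\le2\Lambda^{-25}\Delta.$$
Use this once in each argument. The double integrals of $1-k_j$ against $\hat\nu\otimes\hat\nu$ and $\nu\otimes\nu$ then differ by at most $4\Lambda^{-25}\Delta\le\Lambda^{-20}E_0$. This is (b).

(c) For independent type 2 points, $\langle Z,Z'\rangle/\rho^2$ is distributed as the real part of $W=r^{-1}\sum_{a=1}^re^{\mathrm i\varphi_a}$. By expansion, $\mathbb E|W|^{2m}$ is the sum of the squared multinomial probabilities for $m$ trials and $r$ equally likely cells. It is at most the largest of these probabilities.

If $m\le r$, that probability is $m!/r^m\le(2r/m)^{-m}$. If $m>r$, put $i=\lfloor m/r\rfloor$. Since $|W|\le1$, Stirling's bounds give
$$\mathbb E|W|^{2m}\le\mathbb E|W|^{2ir}\le\frac{(ir)!}{(i!)^rr^{ir}}\le\frac{e\sqrt{ir}}{(2\pi i)^{r/2}}\le(2m/r)^{-r/4}.$$
In both cases $\mathbb E|W|^{2m}\le e^{-\Gamma(r,m)/4}$, where
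$$\Gamma(x,y)=\min(x,y)\log\frac{2\max(x,y)}{\min(x,y)}.$$

The ratios $r/d$ and $m/q$ lie between positive absolute constants, so $\Gamma(r,m)\ge c'\Gamma(d,q)$ for an absolute $c'>0$. Also $\log N(d,q)\le3\Gamma(d,q)$. By Markov's inequality and a union bound over pairs, (c) fails with probability at most $n^6N(d,q)^{-c'/12}$. This is at most $1/(2n)$ when $C$ is large.

(d) The second assertion follows from (10) and (11). For the first, (c) gives
$$|z_i-z_{i'}|^2\ge2\rho^2(1-n^{-2/m})\ge\frac d5\min\Big(1,\frac{\log n}m\Big).$$
Every nonzero coordinate occurs twice up to sign, so at least half of this remains after one deletion. For $t\ge t_*$ we conclude that
$$-\log k_j(x_i,x_{i'})\ge\frac{q\log d}{200}\min\Big(1,\frac{\log n}m\Big)\ge10\log n.\qquad∎$$

### A.3. Proof of Lemma 6

Suppose first that $t\le t_*$. For each type 2 observation, define
$$g_i(z)=e^{t(\rho^2-|z|^2)}\Big(\frac{\langle z,z_i\rangle}{\rho^2}\Big)^m\frac{|z|^2-\rho_1^2}{\rho^2-\rho_1^2}.$$
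These functions vanish on the type 1 support. By Lemma 5(c), the matrix $(g_i(z_{i'}))$ has unit diagonal and off-diagonal entries of size at most $n^{-2}$. Hence some $g=\sum_ic_ig_i$ with $\max_i|c_i|\le2$ interpolates the type 2 labels.

To bound its norm, work on $\mathbb R^p$, since restriction to the cube cannot increase the norm. Rotate $z_i$ onto the first axis and put $u=2t\rho^2\in[t,td]$. By (4) and $1+u^2\le e^u$,
$$\|g_i\|_0^2\le2e^u\Big[\frac{(m+2)!+2(p-1)m!}{u^{m+2}}+\frac{m!}{u^m}\Big]\le2d\,e^{2u}\Big(\frac qt\Big)^{m+2}.$$
Now $e^{2u}\le d^{q/10}$, $t/q\le d^{-1/2}$ and $m+2\le q/2$. Thus
$$M\|g_i\|_0^2\le2d^{1+q/10-q/4}\le n^{-5},$$
and $\|g\|_0^2\le4n^2\max_i\|g_i\|_0^2\le1/(nM)$.

Suppose now that $t>t_*$. Let $K$ be the Gram matrix of $k_0$ on the type 1 support of $Z$ together with the type 2 observations. It has at most $2n$ rows. Let $K_0$ be its block diagonal part, with one block for each active block $I$ and a singleton for each type 2 observation.

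Each type 1 block is a principal submatrix of the $b$-fold tensor power of
$$\begin{pmatrix}1&1-2v\\1-2v&1\end{pmatrix}.$$
Its eigenvalues are therefore at least $(2v)^b\ge d^{-b}$. So $K_0\succeq\Sigma$, where $\Sigma$ is diagonal with entries $d^{-b}$ on type 1 and $1$ on type 2.

By Lemma 5(d), every entry of $\Sigma^{-1/2}(K-K_0)\Sigma^{-1/2}$ has size at most $n^{-10}$. Hence $K\succeq(1-2n^{-9})K_0$. Let $\mathbf y$ be zero on type 1 and equal to the labels on type 2. Its minimum norm interpolant has squared norm
$$\mathbf y^\top K^{-1}\mathbf y\le\frac{n_2}{1-2n^{-9}}\le(1+n^{-8})n_2.\qquad∎$$

## References

Barthelmé, S., Amblard, P.-O., Tremblay, N. and Usevich, K. (2023). Gaussian process regression in the flat limit. *Ann. Statist.* **51**. arXiv:2201.01074.

Dasgupta, S., Goldberg, Y. and Kosorok, M. R. (2019). Feature elimination in kernel machines in moderately high dimensions. *Ann. Statist.* **47** 497–526. arXiv:1304.5245.

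DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Donhauser, K., Wu, M. and Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*. arXiv:2104.04244.

Driscoll, T. A. and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* **43** 413–422.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* **49** 1029–1054.

Guyon, I., Weston, J., Barnhill, S. and Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Mach. Learn.* **46** 389–422.

He, X., Wang, J. and Lv, S. (2021). Efficient kernel-based variable selection with sparsistency. *Statist. Sinica* **31**. arXiv:1802.09246.

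Liu, K. and Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.
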